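# A Lexicographic Proof of the Existence of Nonrandomized Admissible Bayes Rules

Claude

*Autonomous unpublished manuscript*

By minimizing lexicographically, both among the decision rules and among the decisions available at each observation, we obtain a short, self-contained proof of Balder's theorem on the existence of nonrandomized admissible Bayes rules. The model is Balder's: a dominated experiment, decisions restricted to measurably varying closed faces of a compact metrizable convex set, and a measurable loss that is affine and lower semicontinuous in the decision and bounded below. The prior may be any finite measure, or any infinite measure for which the risk functions have a common integrable lower bound; an example shows that this proviso cannot be omitted. The σ-algebra of the sample space need be neither countably generated nor complete.

*AMS subject classification:* 62C05, 62C10, 62C15.

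*Key words and phrases:* Bayes rule, admissibility, nonrandomized decision rule, lexicographic order.

## 1. INTRODUCTION

We shall give here an elementary proof of the main result of Balder [1, Theorem 4], which generalizes a theorem of Wald [11]. It asserts that, in the dominated model recalled below, every prior has a Bayes rule that is both admissible and nonrandomized. (For infinite priors an integrable lower bound on the risks is understood; see Example 2.)

The proof in [1] has four ingredients:

- compactness of the class of decision rules in a weak topology of vector-valued $L^\infty$-functions [5, Theorem V.1];
- Zorn's lemma, applied to the closed extremal sets that are stable under improvement of the risk function;
- the existence of extreme points of compact sets;
- the characterization of the extreme points of a set of measurable selectors [5, Theorem IV.15].

We keep Balder's idea of looking for an extreme point, but quote none of these results. Instead we minimize the Bayes risk, then the individual risks one after another, and then break all remaining ties. The parallelogram law shows that this can be done. The same lemma, applied at each observation, splits the resulting rule explicitly into two rules, and this shows that it does not randomize. Apart from elementary integration theory, we use only the well-ordering theorem and the weak* compactness of a dual unit ball.

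The individual devices are not new. Successive minimization of risks goes back to Wald and Wolfowitz [12] and underlies the stepwise Bayes procedures of Hsuan [7] and Brown [3]. See Kambhampati [9] for a recent treatment with finitely many states. Lexicographic minima were used as measurable selectors by Filippov [6] and as extreme selectors by Olech [10], and Lemma 2 is a form of their device. Measurable splitting is the customary way of studying extreme selectors [5, 8]. The intersection argument in Lemma 1 is classical Hilbert space theory. Nonrandomized Bayes rules, without regard to admissibility, were obtained by Brown and Purves [4] by minimizing the posterior risk. What we contribute is the way these devices are combined.

The model is recalled in Section 2 and the whole proof is contained in Section 3. Section 4 gives a brief application to stochastic optimization.

## 2. THE DECISION MODEL

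Let $\mathscr P$ be a family of probability measures on a measurable space $(X,\mathscr X)$, dominated by a σ-finite measure $\mu$. Only the null sets of $\mu$ will matter, so we take $\mu$ to be a probability measure.

Let $C$ be a separable Banach lattice, and let $K$ be the positive part of the unit ball of its dual (the set $M_1^+$ of [1]). With the weak* topology, $K$ is compact and convex. If $\{c_j\}$ is dense in the unit ball of $C$, the map
$$m\mapsto \big(2^{-j}\langle m,c_j\rangle\big)_{j\ge1}$$
is affine, continuous and injective from $K$ into $\ell^2$. We may therefore regard $K$ as a compact convex subset of $\ell^2$, and we write $a_1,a_2,\dots$ for the coordinates of $a\in K$. A map into $K$ is measurable precisely when its coordinates are.

For each $x\in X$ a nonempty closed convex set $\Gamma(x)\subset K$ is given. It is assumed to be *extremal*:
$$a,b\in K,\quad \tfrac12(a+b)\in\Gamma(x)\quad\Longrightarrow\quad a,b\in\Gamma(x). \tag{2.1}$$
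The multifunction $\Gamma$ is assumed to be *measurable*, that is, $\{x:\Gamma(x)\cap U\neq\emptyset\}\in\mathscr X$ for all open $U$. In particular, $\operatorname{dist}(a,\Gamma(x))$ is measurable in $x$ for each $a$.

A *decision rule* is a measurable map $\delta:X\to K$ with $\delta(x)\in\Gamma(x)$ for all $x$. It is *nonrandomized* if every value $\delta(x)$ is an extreme point of $K$. We write $S_\Gamma$ for the set of decision rules, identified when they agree $\mu$-a.e.

The loss is given by an increasing sequence of maps $l_n:\mathscr P\times X\to C$, measurable in $x$, with $l_1\ge k_1$ for some fixed $k_1\in C$. For $a\in K$ put
$$L(P,x,a)=\lim_n\uparrow\,\langle a,l_n(P,x)\rangle .$$
Then $L$ takes values in $[-\|k_1\|,+\infty]$ and is affine and lower semicontinuous in $a$. The *risk* of $\delta$ is
$$R(P,\delta)=\int L(P,x,\delta(x))\,P(dx), \tag{2.2}$$
which agrees with [1, (2.1)] by monotone convergence. A rule $\delta$ is *admissible* if $R(\cdot,\delta')\le R(\cdot,\delta)$ implies $R(\cdot,\delta')=R(\cdot,\delta)$ for every rule $\delta'$.

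**EXAMPLE 1.** Let $A$ be a compact metric space of actions, let $C=\mathscr C(A)$, and let every $\Gamma(x)$ be the set of probability measures on $A$. The decision rules are then the transition probabilities from $X$ to $A$. The nonrandomized rules have Dirac measures as values and correspond to the measurable maps from $X$ into $A$.

## 3. LEXICOGRAPHIC MINIMA AND BAYES RULES

Let $(J_i)$ be a family of functionals on a set, with well-ordered index set. We say that $s$ *precedes* $s'$ if some $J_i$ distinguishes them and the first one to do so has $J_i(s)<J_i(s')$.

**LEMMA 1.** *Let $S$ be a nonempty bounded closed convex subset of a real Hilbert space. Let $(J_i)$ be a well-ordered family of affine lower semicontinuous functionals $S\to(-\infty,+\infty]$ that separates the points of $S$. Then some $s\in S$ precedes all other points of $S$, and $s$ is an extreme point of $S$.*

*Proof.* First, every chain of nonempty closed convex sets $F\subset S$ has a common point. Put $d(F)=\inf_{u\in F}\|u\|^2$ and let $d<\infty$ be the supremum of $d(F)$ over the chain. The sets
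$$F^\varepsilon=\{u\in F:\|u\|^2\le d+\varepsilon\},\qquad \varepsilon>0,$$
form a filter base of nonempty closed sets. If $d(F)\ge d-\varepsilon$ and $u,v\in F^\varepsilon$, then
$$\|u-v\|^2=2\|u\|^2+2\|v\|^2-4\big\|\tfrac12(u+v)\big\|^2\le 8\varepsilon .$$
So the filter base is Cauchy, and its limit lies in every $F$.

It follows that each $J_i$ attains its infimum on any nonempty closed convex $T\subset S$. This is trivial if $J_i\equiv+\infty$ on $T$; otherwise intersect the nonempty sets $\{u\in T:J_i(u)\le t\}$, $t\in\mathbb R$. Define recursively $S_i$ as the set of minimizers of $J_i$ on $S\cap\bigcap_{j<i}S_j$. By transfinite induction the $S_i$ form a chain of nonempty closed convex sets, so they have a common point $s$. Let $s'\ne s$, and let $J_i$ be the first functional that distinguishes $s'$ from $s$. By induction $s'\in S_j$ for all $j<i$, whence $J_i(s)<J_i(s')$.

Finally, suppose that $s=\frac12(u+v)$ with distinct $u,v\in S$. Take the first $i$ for which $J_i(s),J_i(u),J_i(v)$ are not all equal. Then $J_i(u)\ge J_i(s)$ and $J_i(v)\geq J_i(s)$, with at least one strict inequality. In particular $J_i(s)$ is finite, and averaging contradicts the affinity of $J_i$. ∎

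We call $s$ the *least point* of $S$. For closed convex subsets of $K$ this term will always refer to the family of coordinates $a_1,a_2,\dots$.

**LEMMA 2.** *Let $g:X\times K\to[0,\infty)$ be measurable in $x$ and continuous in $a$, and suppose that $\Phi(x)=\{a\in K:g(x,a)=0\}$ is nonempty and convex for every $x$. Then the least point $e(x)$ of $\Phi(x)$ is a measurable function of $x$.*

*Proof.* Suppose that the coordinates $e_j$, $j<k$, are measurable. We have $e_k(x)\le t$ exactly when some $a\in\Phi(x)$ satisfies $a_j=e_j(x)$ for $j<k$ and $a_k\le t$. Since $K$ is compact, this means that
$$\inf_{a\in K}\Big[g(x,a)+\sum_{j<k}|a_j-e_j(x)|+(a_k-t)^+\Big]=0 .$$
The infimum may be taken over a countable dense subset of $K$, so it is measurable in $x$. Hence $e_k$ is measurable. ∎

Let us call $J:S_\Gamma\to(-\infty,+\infty]$ a *criterion* if it is affine and $J(\delta)\le\liminf_k J(\delta_k)$ whenever $\delta_k\to\delta$ $\mu$-a.e.

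**THEOREM 3.** *For every well-ordered family of criteria there is a nonrandomized decision rule that no decision rule precedes.*

*Proof.* Apply Lemma 2 with $g(x,a)=\operatorname{dist}(a,\Gamma(x))$. This gives a decision rule $e$ such that $e(x)$ is an extreme point of $\Gamma(x)$, and hence of $K$ by (2.1). Thus $e$ is nonrandomized, and $S_\Gamma$ is a nonempty bounded convex subset of the Hilbert space $H=L^2(\mu;\ell^2)$.

A norm convergent sequence in $H$ has an a.e. convergent subsequence. Therefore $S_\Gamma$ is closed (redefine the limit as $e$ on a null set) and every criterion is lower semicontinuous. After the given criteria list all continuous linear functionals on $H$, in any well-ordering. The enlarged family separates points, so Lemma 1 yields a rule $\delta$ that no rule precedes and that is an extreme point of $S_\Gamma$.

To see that $\delta$ does not randomize, intersect $K$ with its reflection in $\delta(x)$:
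$$\Phi(x)=\{a\in K:\ 2\delta(x)-a\in K\}.$$
This set is convex, contains $\delta(x)$, and is the zero set of $g(x,a)=\operatorname{dist}(2\delta(x)-a,K)$. By Lemma 2 its least point $\alpha(x)$ is measurable in $x$. By (2.1) both $\alpha$ and $2\delta-\alpha$ are decision rules. Their midpoint $\delta$ is extreme in $S_\Gamma$, so $\alpha=\delta$ a.e.

Wherever $\alpha(x)=\delta(x)$, the point $\delta(x)$ is extreme in $\Phi(x)$ by Lemma 1. It is then extreme in $K$, because any two points of $K$ with midpoint $\delta(x)$ belong to $\Phi(x)$. Replacing $\delta$ by $e$ on the null set $\{\alpha\ne\delta\}$ completes the proof. ∎

We now introduce the Bayesian assumptions of [1]. Let $\mathscr P$ carry a σ-algebra $\Sigma$ for which $P\mapsto P(B)$ is measurable for every $B\in\mathscr X$, and let the $l_n$ be $\Sigma\otimes\mathscr X$-measurable. For each rule $\delta$ the integrand in (2.2) is then jointly measurable, so $R(\cdot,\delta)$ is $\Sigma$-measurable by the usual monotone class argument.

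A *prior* is a positive measure $\tau$ on $\Sigma$, not necessarily σ-finite, such that for some $\tau$-integrable function $h$
$$R(\cdot,\delta)\ge h\qquad\text{for all }\delta\in S_\Gamma. \tag{3.1}$$
Every finite measure satisfies (3.1), with $h=-\|k_1\|$. If the loss is nonnegative, every positive measure does. A *Bayes rule* for $\tau$ is a rule that minimizes
$$r(\tau,\delta)=\int R(P,\delta)\,\tau(dP)$$
over $S_\Gamma$; the minimum may be $+\infty$.

**THEOREM 4** (Balder). *In the model of Section 2, under the measurability assumptions just made, every prior $\tau$ satisfying (3.1) has a Bayes rule that is admissible and nonrandomized.*

*Proof.* The functionals $R(P,\cdot)$ and $r(\tau,\cdot)$ are affine, because $L(P,x,\cdot)$ is. Let $\delta_k\to\delta$ $\mu$-a.e. Since $P\ll\mu$ and $L(P,x,\cdot)$ is lower semicontinuous and uniformly bounded below, Fatou's lemma gives
$$R(P,\delta)\le\liminf_k R(P,\delta_k)\qquad\text{for every }P\in\mathscr P.$$
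By (3.1), a second application gives $r(\tau,\delta)\le\liminf_k r(\tau,\delta_k)$. So all these functionals are criteria.

Put $r(\tau,\cdot)$ first, follow it by the $R(P,\cdot)$ in any well-ordering of $\mathscr P$, and let $\delta$ be the nonrandomized rule of Theorem 3. A rule with smaller Bayes risk would precede $\delta$, so $\delta$ is Bayes. If $R(\cdot,\delta')\le R(\cdot,\delta)$, then also $r(\tau,\delta')\le r(\tau,\delta)$, so no criterion is larger at $\delta'$ than at $\delta$. As $\delta'$ does not precede $\delta$, all criteria agree at the two rules. Hence $\delta$ is admissible. ∎

*Remark 1.* In [1] the σ-algebra $\mathscr X$ is taken to be countably generated and is then completed; [1, Remark 2] points out that completion can be avoided. We have used neither property, nor any densities of the measures $P$.

Condition (3.1) is not written out in [1], but it is implicit in the appeal to Fatou's lemma made there. The next example shows that without it the assertion is false, even when all Bayes risks are finite.

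**EXAMPLE 2.** In Example 1 let $X=\{0,1\}$ and let $A=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. Let $\mathscr P=\{P_1,P_2,\dots\}$ with $P_j(\{0\})=\frac12+\frac1{6j}$, and for all $n$ put
$$l_n(P_j,x)=-\frac{1-1/j}{P_j(\{x\})}\,1_{\{j\}}\ \ge\ -3 .$$
If $\tau$ is counting measure, then
$$r(\tau,\delta)=-\sum_{j}\Big(1-\frac1j\Big)\big[\delta(0;\{j\})+\delta(1;\{j\})\big].$$
The infimum is $-2$ and is not attained, so there is no Bayes rule at all.

## 4. AN APPLICATION TO STOCHASTIC OPTIMIZATION

Theorem 3 does not require the costs to be measurable with respect to the observations. It therefore yields [1, Theorem 5], which extends a result of Beneš [2], without the conditional expectations used there.

Let $(\Omega,\mathscr F)$ carry a filtration $(\mathscr F_t)_{0\le t\le1}$ and a family $\mathscr Q$ of probability measures dominated by a σ-finite measure $\nu$, which we may take to be a probability measure. Let $\lambda$ be Lebesgue measure on $[0,1]$, and let $\mathscr B$ consist of the product measurable subsets of $[0,1]\times\Omega$ whose $t$-sections lie in $\mathscr F_t$ for all $t$.

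A *nonanticipative strategy* is a $\mathscr B$-measurable map $\pi$ into a nonempty compact metric space $A$. For each $Q\in\mathscr Q$ let $c(Q,t,\omega,a)\ge0$ be jointly measurable in $(t,\omega,a)$ and lower semicontinuous in $a$, and put
$$E(Q,\pi)=\int c(Q,t,\omega,\pi(t,\omega))\,d(\lambda\times Q).$$

**THEOREM 5.** *Under these assumptions there is a nonanticipative strategy $\bar\pi$ such that, for every nonanticipative $\pi$, the inequality $E(\cdot,\pi)\le E(\cdot,\bar\pi)$ implies $E(\cdot,\pi)=E(\cdot,\bar\pi)$.*

*Proof.* Use Example 1 with $X=[0,1]\times\Omega$, $\mathscr X=\mathscr B$ and $\mu=\lambda\times\nu$. Extend $E(Q,\cdot)$ to decision rules by integrating $c$ against $\delta(t,\omega;da)$. The integral of a nonnegative lower semicontinuous function on $A$ is an affine lower semicontinuous function of the probability measure. By Fatou's lemma each $E(Q,\cdot)$ is therefore a criterion.

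Well-order $\mathscr Q$ and let $\bar\pi$ be the strategy corresponding to the nonrandomized rule of Theorem 3. A strategy $\pi$ with $E(\cdot,\pi)\le E(\cdot,\bar\pi)$ and $E(\cdot,\pi)\ne E(\cdot,\bar\pi)$ would precede $\bar\pi$, which is impossible. ∎
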